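# The Entropy of the Expected Gradient Outerproduct Determines the Sample Complexity of Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The expected gradient outerproduct (EGOP) of a regression function is often used as a metric on the inputs, even when it has full rank and no dimension can be discarded. We determine how many samples regression requires when the EGOP is bounded by an arbitrary matrix $G$. For unknown strongly log-concave designs, squared error of order $\epsilon$ takes $\exp H(G/\epsilon)$ samples, up to factors polynomial in $\operatorname{rank}(G)/\epsilon$. Here $H$ is an explicit entropy of the spectrum, and all constants are independent of the dimension.

This sample size is attained by Gaussian kernel ridge regression in the EGOP metric. For Gaussian designs with many relevant directions, the same procedure attains the minimax risk with the exact constant. A rough estimate of the EGOP is enough to preserve the optimal order. Replacing the metric by a projection, or the regressor by nearest neighbors, can lose an unbounded factor.

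## 1 INTRODUCTION

A regression function $f$ of many variables is easier to learn when it varies slowly along most directions. Its variation is recorded by the EGOP,

$$G_f\triangleq\mathbb E\left(\nabla f(X)\nabla f(X)^\top\right).$$

If $G_f$ has low rank, one can project the inputs onto its range. Trivedi, Wang, Kpotufe and Shakhnarovich [17] argued that low rank is unlikely in practice, and that one should instead *weight* directions through the map $x\mapsto G_f^{1/2}x$. They proved that a cheap estimator of $G_f$ is consistent, and found experimentally that the resulting metric improves prediction. Their work leaves open how much knowledge of the EGOP can help, and whether weighting by it extracts all of that help.

This paper answers both questions in the minimax sense. For $m\ge0$, let $N=N(m)\ge 0$ solve $N(N+1)=m$. For $M\succeq0$ with eigenvalues $m_i$, define

$$\psi(m)\triangleq(N+1)\log(N+1)-N\log N,\qquad H(M)\triangleq\sum_i\psi(m_i).$$

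The main result is that error of order $\epsilon$ over the class $\{G_f\preceq G\}$ requires, and is achieved with,

$$\log n\approx H(G/\epsilon).$$

A direction with eigenvalue $\lambda_i\gg\epsilon$ contributes the familiar $\frac12\log(\lambda_i/\epsilon)$. A direction with $\lambda_i\ll\epsilon$ contributes only about $(\lambda_i/\epsilon)\log(\epsilon/\lambda_i)$. There may be too many such weak directions to ignore, and weighting is what makes them cheap.

The upper bound is attained by ordinary Gaussian kernel ridge regression on the transformed inputs $G^{1/2}X$, with no knowledge of the design (Theorem 1). For Gaussian designs with many relevant directions, no procedure improves on it in the worst case, even by a constant factor (Theorem 2). For example, if $\lambda_i=i^{-a}$ with $a>1$ and $d$ is large, the worst-case risks are as follows.

| Procedure | Risk |
|---|---|
| Kernel ridge regression, EGOP metric | $\asymp(\log n)^{-a}$, which is minimax |
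| Kernel ridge regression after projection on leading eigenvectors | $\gtrsim(\log n)^{-\max(a-1,1)}$ |
| Nearest neighbors in any fixed metric | $\gtrsim(\log n)^{-(a-1)}$ |

The results are aimed at problems without low rank. For a fixed rank, the polynomial factors in Theorem 1 are not negligible, and classical bounds are sharper. We also show that not knowing $G$ costs only a polynomial factor in the sample size, but the estimator used for that statement is not computationally efficient.

Section 2 reviews earlier work and Section 3 gives the setup. Section 4 proves the main results. Section 5 treats estimated metrics and the comparisons in the table.

## 2 SUMMARY OF RELEVANT WORK

Much of the theory of the EGOP concerns recovering its range in a multi-index model [18, 21]. Its use as a metric is analyzed for coordinate weights in [12], for online regression in [13], and in a localized form in [11]. These three analyses concern local averaging in a fixed dimension. Recursive feature machines [16] combine an estimated EGOP with kernel ridge regression, which is the combination studied here. Active subspace methods bound the error of a projection by the sum of the discarded eigenvalues [19].

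Minimax rates in growing dimension are known for other function classes. Bizeul and Klartag [2] obtain the rate $\log d/\log n$ for Lipschitz functions, under a polynomial approximation property that is now known for all strongly log-concave measures [5]. That rate does not reflect the spectrum of the EGOP. Weighted classes under Gaussian or product designs are studied in [1, 7, 14], where the coordinates of the design are independent. Our upper bound allows dependent coordinates, an arbitrary matrix $G$, and a standard regressor.

Several tools are borrowed. Lemma 3 is an anisotropic form of the log-convexity theorem of Klartag and Putterman [8]. The heat flow is also used for polynomial approximation in [5, 9], and [9] retains the curvature term of [8] as we do. Lemma 2 is a leave-one-out bound of the type in [20]. The lower bound uses a Gaussian prior, as in Pinsker's theorem, together with the Bayes risk bound of [15]. The main new step is the dimension-free passage from the heat flow to the Gaussian kernel in an arbitrary metric (Lemmas 5 and 6).

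## 3 SETUP AND DEFINITIONS

We observe $n$ i.i.d. copies $(X_j,Y_j)$ of $(X,Y)\in\mathbb R^d\times\mathbb R$. The law of $X$ is $\mu$, and $f(x)=\mathbb E[Y\mid X=x]$. For functions, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\mu)$. The risk of $\hat f$ is $\mathbb E\|\hat f-f\|^2$. The letters $c,C$ denote positive universal constants, which we do not optimize.

### 3.1 REGRESSION IN A GIVEN METRIC

For $M\succeq0$, let $k_M(x,x')=\exp(-\frac12(x-x')^\top M(x-x'))$. Its reproducing kernel Hilbert space is $\mathcal H_M$, with norm $\|\cdot\|_M$. The regressor is

$$f_{n,M,\epsilon}\triangleq\operatorname*{argmin}_{h\in\mathcal H_M}\ \sum_{j=1}^n(Y_j-h(X_j))^2+\epsilon^{-2}\|h\|_M^2 .$$

Let $T$ be the integral operator of $k_M$ on $L^2(\mu)$. We use the standard identities

$$[g]_M\triangleq\langle g,Tg\rangle^{1/2}=\sup_{\|h\|_M\le1}\langle g,h\rangle\le\|g\|,$$

$$\mathcal A_M(\lambda)\triangleq\inf_h\left\{\|f-h\|^2+\lambda\|h\|_M^2\right\}=\langle f,\lambda(T+\lambda)^{-1}f\rangle .$$

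Since $k_{2M}=k_M^2$, we have $\|hh'\|_{2M}\le\|h\|_M\|h'\|_M$. In dimension one, the functions $e^{-mx^2/2}(\sqrt m\,x)^k/\sqrt{k!}$ form an orthonormal basis of $\mathcal H_m$.

### 3.2 DISTRIBUTIONAL QUANTITIES AND ASSUMPTIONS

**A1 (Output).** $|Y|\le1$, and $f$ is continuously differentiable with finite $G_f$. Binary labels are allowed.

**A2 (Design).** $\mu$ has density $e^{-V}$, where $V(x)-|x|^2/2$ is convex with values in $\mathbb R\cup\{+\infty\}$.

Let $\mathcal P(G)$ be the set of laws satisfying A1, A2 and $G_f\preceq G$. Let $\mathcal P^\gamma(G)$ be the subset with $\mu=\mathcal N(0,I)$. The minimax risks over these sets are $R_n(G)\ge R_n^\gamma(G)$. The eigenvalues of $G$ are $\lambda_1\ge\dots\ge\lambda_d$.

We need three classical facts.

**(F1)** [4] If $V(x)-\frac12x^\top Bx$ is convex with $B\succ0$, then $\operatorname{Var}u\le\mathbb E\,\nabla u^\top B^{-1}\nabla u$.

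**(F2)** [4] Under A2, the density $p$ of $\mu*\mathcal N(0,\Sigma)$ satisfies $-\nabla^2\log p\succeq(I+\Sigma)^{-1}$.

**(F3)** [3] Under A2, the logarithmic Sobolev inequality gives $\mathbb Ee^{u-\mathbb Eu}\le\mathbb Ee^{|\nabla u|^2}$. If $X$ is centered, it also gives $\mathbb Ee^{\theta^\top X}\le e^{|\theta|^2/2}$. By averaging over a Gaussian $\theta$, any vector with this last property satisfies $\mathbb E\exp(\sum c_iX_i^2)\le\prod(1-2c_i)^{-1/2}$ for $0\le c_i<\frac12$.

### 3.3 THE ENTROPY OF A METRIC

For $m>0$ and $N=N(m)$, put $\kappa=1+2N$ and $\beta=\log(1+1/N)$. The Hermite functions

$$\phi_k(x)=\kappa^{1/4}e^{-Nx^2/2}\,\mathrm{He}_k(\sqrt\kappa\,x)/\sqrt{k!}$$

form an orthonormal basis under $\mathcal N(0,1)$. For $0<\rho<1$, Mehler's formula reads

$$\sum_k\rho^k\phi_k(x)\phi_k(x')=\sqrt{\frac{\kappa}{1-\rho^2}}\ \exp\left(\frac{P_+(x+x')^2-P_-(x-x')^2}4\right),\qquad P_\pm=\frac{\kappa\rho}{1\pm\rho}\mp N.\tag{1}$$

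At $\rho=e^{-\beta}$, the right side equals $(1+N)k_m(x,x')$. Thus, for $\mu=\mathcal N(0,I)$ and diagonal $M\succ0$, the operator $T$ has product eigenfunctions $\phi_\alpha$ with eigenvalues

$$p_\alpha=\prod_i\frac{e^{-\beta_i\alpha_i}}{1+N_i}.\tag{2}$$

This is a product of geometric laws with means $N_i$ and variances $m_i$. Its Shannon entropy is $H(M)$.

We also use the effective dimension $J(M)\triangleq\sum_ij(m_i)$, where $j(m)=m\log(1+1/m)$. The function $j$ is increasing and concave, and $m/(1+m)\le j(m)\le1$.

**Lemma 1.** *The function $\psi$ is increasing and concave, with*

$$\tfrac12\log(1+m)\le\psi(m)\le m+j(m),\qquad \tfrac14j(m)\le m\psi'(m)\le j(m).$$

*In particular, $H(AM)\ge H(M)+\frac14J(M)\log A$ for $A\ge1$.*

Proofs omitted from the main text are in Appendix A.

## 4 OPTIMALITY OF THE EGOP METRIC

**Theorem 1 (Main).** *There are universal constants $c_0,c,C>0$ such that the following holds for every $d$, every $G\succeq0$ of rank $r\ge1$, and every $\epsilon\in(0,\frac12]$.*

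*(a) If $n\ge\epsilon^{-10}\,e^{H(G/\epsilon)}$, then $f_{n,M,\epsilon}$ with $M=c_0G/\epsilon$ has risk at most $C\epsilon$ under every law in $\mathcal P(G)$.*

*(b) If $1\le n\le(\epsilon/r)^C\,e^{H(G/\epsilon)}$, then $R_n^\gamma(G)\ge c\epsilon$, even for binary labels.*

*Proof.* (a) Let $\lambda=\epsilon^{-2}/(n+1)$. By Lemmas 2 and 6 below, the risk is at most

$$3\epsilon^2+\mathcal A_M(\lambda)\le3\epsilon^2+\frac{16\epsilon}{c_0}+6e^{C_0J(M)}\left(\lambda\sqrt{\det(I+M)}\right)^{1/8}.$$

Take $c_0=e^{-32C_0}$. Lemma 1 gives $H(G/\epsilon)\ge\frac12\log\det(I+M)+8C_0J(M)$. Since $\lambda\le\epsilon^8e^{-H(G/\epsilon)}$, the last term is at most $6\epsilon$.

(b) Apply Lemma 7 with $M=4G/\epsilon$, $\theta=1/100$ and $v=\epsilon/4.04$. By Lemma 1 and concavity of $j$, we have $H(M)\ge H(M/2)+J(M)/12$. In the notation of Lemma 7, $10\sqrt{\ell J(M)}\le J(M)/12+300\ell$, so $\log(1/\delta)\ge H(G/\epsilon)-301\ell$. The hypothesis of that lemma therefore holds when $C$ is large, and it gives $R_n^\gamma(G)\ge v/4$. □

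**Remark.** If instead $V(x)-\frac12x^\top\Sigma^{-1}x$ is convex, part (a) holds with $H(\Sigma^{1/2}G\Sigma^{1/2}/\epsilon)$. The regressor is unchanged, because the EGOP metric is invariant under linear changes of variables.

If $B^{-1}\mu_0\le\mu\le B\mu_0$ for some $\mu_0$ satisfying A2, then applying Lemma 6 under $\mu_0$ gives (a) with risk $CB^2\epsilon$. This covers densities bounded above and below on a convex body.

The next theorem identifies the constant. In it, $d$ and $G$ may vary with $n$.

**Theorem 2 (Exact risk).** *Define $\epsilon=\epsilon_n$ by $H(G/\epsilon)=\log n$. Suppose that $\epsilon\to0$ and $J(G/\epsilon)/\log^3(1/\epsilon)\to\infty$. Then $f_{n,G/\epsilon,\epsilon}$ has risk at most $(1+o(1))\epsilon$, uniformly over $\mathcal P^\gamma(G)$. If also $\log\operatorname{rank}G=o(J(G/\epsilon))$, then*

$$R_n^\gamma(G)=(1+o(1))\,\epsilon_n .$$

The proof is in Section 4.3.

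**Corollary 1.** *Let $d/\log n\to\infty$. The following hold with constants depending only on $a$.*

*(i) If $\lambda_i=i^{-a}$ with $a>1$, then $R_n(G)\asymp(\log n)^{-a}$, and*

$$R_n^\gamma(G)\sim\left(\frac{I_a}{\log n}\right)^a,\qquad I_a=\int_0^\infty\psi(t^{-a})\,dt .$$

*(ii) If $\lambda_i=e^{-ai}$ with $a>0$, then $R_n(G)\asymp R_n^\gamma(G)\asymp\exp(-2\sqrt{a\log n})$.*

*Proof.* In case (i), Riemann sums give $H(G/\epsilon)\sim I_a\epsilon^{-1/a}$ and $J(G/\epsilon)\gtrsim\epsilon^{-1/a}$ for $\epsilon\asymp(\log n)^{-a}$. In case (ii), $H(G/\epsilon)=\frac1{4a}\log^2(1/\epsilon)+O(\log(1/\epsilon))$ for $\log(1/\epsilon)\asymp\sqrt{\log n}$. Both estimates remain valid if only the first $\min(d,\lceil\log^2n\rceil)$ eigenvalues are kept. Apply the upper bounds to $G$ and the lower bounds to its truncation. □

The following lemma reduces both upper bounds to approximation.

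**Lemma 2.** *If $|Y|\le1$ and $\epsilon\le1$, then for any $\mu$ the risk of $f_{n,M,\epsilon}$ is at most $\mathcal A_M(\lambda)+3\epsilon^2$, where $\lambda=\epsilon^{-2}/(n+1)$.*

### 4.1 BOUND ON $\mathcal A_M(\lambda)$

By duality, we must show that a function $g$ with very small $[g]_M$ is nearly uncorrelated with $f$. In Lemmas 3–5 we assume A1 and A2, that $\mu$ has compact support, and that $g$ is bounded.

#### 4.1.1 Bounding $\langle f,g\rangle$ by a smoothed norm of $g$

Fix rates $b_i>0$. Let $W_i$ be independent Brownian motions, independent of $X$, and define

$$Z_s\triangleq X+\left(W_i(e^{b_is}-1)\right)_{i\le d},\qquad Q(s)\triangleq\mathbb E\left(\mathbb E[g(X)\mid Z_s]^2\right).$$

**Lemma 3.** *For $s\in[0,1]$, we have $Q(s)\le Q(1)^s\|g\|^{2(1-s)}$.*

**Lemma 4.** *Let $\mathcal E=\sum_ib_i\|\partial_if\|^2$. For every $\Lambda\ge1$,*

$$|\langle f,g\rangle|\le2\|g\|\sqrt{\mathcal E/\Lambda}+e^\Lambda\sqrt{Q(1)} .$$

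*Proof.* If $Q(1)\ge e^{-2\Lambda}\|g\|^2$, the claim follows from $\|f\|\le1$. Otherwise, Lemma 3 gives $Q(s)\le e^{-2\Lambda s}\|g\|^2$.

Put $K=\lceil\Lambda\rceil$ and $s_k=\min(k/\Lambda,1)$. Let $f_k$ and $g_k$ be the conditional expectations of $f(X)$ and $g(X)$ given $Z_{s_k}$. Since $Z$ is Markov, these are reverse martingales, and

$$\langle f,g\rangle=\mathbb Ef_Kg_K+\sum_{k<K}\mathbb E(f_k-f_{k+1})(g_k-g_{k+1}).$$

The first term is at most $\sqrt{Q(1)}$ in absolute value. Also, $\mathbb E(g_k-g_{k+1})^2\le Q(s_k)\le e^{-2k}\|g\|^2$.

The law of $X$ given $Z_s$ satisfies (F1) with $B^{-1}=\operatorname{diag}(1-e^{-b_is})\preceq s\operatorname{diag}(b_i)$. Hence

$$\mathbb E(f_k-f_{k+1})^2\le\mathbb E(f_0-f_{k+1})^2\le(k+1)\mathcal E/\Lambda .$$

Conclude by Cauchy–Schwarz and $\sum_{k\ge0}\sqrt{k+1}\,e^{-k}\le2$. □

#### 4.1.2 Bounding the smoothed norm by the kernel

**Lemma 5.** *Let $\Omega=\operatorname{diag}(\omega_i)$ with $0<\omega_i\le1/64$, and take $b_i=\log(1+1/\omega_i)$. Then*

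$$Q(1)\le e^{22\operatorname{tr}\Omega}\,\|g\|\,[g]_{2\Omega}.$$

*Proof.* Translate so that $X$ is centered. By (F1), $v_i\triangleq\mathbb EX_i^2\le1$. Let $\varphi$ be the density of $\mathcal N(0,\Omega^{-1})$. By Jensen's inequality, the density of $Z_1$ is at least $e^{-\operatorname{tr}\Omega/2}\varphi$. Moreover,

$$\int\frac{\varphi(y-x)\varphi(y-x')}{\varphi(y)}\,dy=e^{x^\top\Omega x'}.$$

It follows that $Q(1)\le e^{\operatorname{tr}\Omega/2}\,[g\,e^{x^\top\Omega x/2}]_\Omega^2$.

We remove the growing factor by interpolation. For complex $z$ with $|\operatorname{Re}z|\le\frac12$, define

$$w_z(x)=\exp\Big(-\tfrac12x^\top\Omega x+\sum_i\omega_i^{1-z}(x_i^2-v_i)\Big),\qquad\Phi(z)=\int g(x)w_z(x)k_\Omega(x,\cdot)\,d\mu(x).$$

The map $\Phi$ is bounded and analytic, with values in the complexification of $\mathcal H_\Omega$. The previous bound gives $Q(1)\le e^{3\operatorname{tr}\Omega}\|\Phi(0)\|_\Omega^2$.

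*The line $\operatorname{Re}z=\frac12$.* Here $|w_z|^2\le e^u$, where $u=2\sum_ic_i(x_i^2-v_i)$ and $|c_i|\le\sqrt{\omega_i}$. We have $\mathbb Eu=0$ and $|\nabla u|^2\le16x^\top\Omega x$. By (F3),

$$\|w_z\|^2\le\prod_i(1-32\omega_i)^{-1/2}\le e^{32\operatorname{tr}\Omega}.$$

Thus $\|\Phi(z)\|_\Omega\le e^{16\operatorname{tr}\Omega}\|g\|$.

*The line $\operatorname{Re}z=-\frac12$.* Here $w_z$ is a constant of modulus at most $e^{\operatorname{tr}\Omega}$ times $\prod_i\exp(-\omega_i(1-\rho_i)x_i^2/2)$, where $\rho_i=2\omega_i^{-z}$ and $|\rho_i|^2=4\omega_i$. In the basis of Section 3.1, the $i$-th factor has squared norm

$$\sum_k\binom{2k}k4^{-k}|\rho_i|^{2k}=(1-4\omega_i)^{-1/2}.$$

Hence $\|w_z\|_\Omega\le e^{3\operatorname{tr}\Omega}$. The product inequality then gives

$$\|\Phi(z)\|_\Omega=\sup_{\|h\|_\Omega\le1}\Big|\int g\,w_zh\,d\mu\Big|\le e^{3\operatorname{tr}\Omega}[g]_{2\Omega}.$$

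By the three-lines theorem, $\|\Phi(0)\|_\Omega^2\le e^{19\operatorname{tr}\Omega}\|g\|[g]_{2\Omega}$. □

#### 4.1.3 Main result of this section

Lemma 5 applies only when every eigenvalue of the metric is small. We reduce to that case by conditioning on noisy copies of the other coordinates. The reduction must preserve the power $\frac12$ of the determinant, since a loss there could not be absorbed by a constant factor in $\epsilon$.

**Lemma 6.** *There is a universal $C_0$ such that, under A1 and A2, if $G_f\preceq\eta M$, then for all $\lambda>0$,*

$$\mathcal A_M(\lambda)\le16\eta+6e^{C_0J(M)}\left(\lambda\sqrt{\det(I+M)}\right)^{1/8}.$$

*Proof.* We first show that, for all $g\in L^2(\mu)$,

$$|\langle f,g\rangle|\le4\sqrt\eta\,\|g\|+e^{1+C_0J(M)}\|g\|^{3/4}\left(\det(I+M)^{1/4}[g]_M\right)^{1/4}.\tag{3}$$

By continuity, we may take $g$ bounded and $M\succ0$. We may also take $\mu$ compactly supported: condition it on a ball $B$, replace $\eta$ by $\eta/\mu(B)$, and let $B$ grow. Finally, translate and rotate so that $\mu$ is centered and $M$ is diagonal.

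*Conditioning.* Let $\delta=1/32$ and $S=\{i:m_i>\delta\}$, and put

$$t_i=\frac{(m_i-\delta)_+}{\delta+1/2},\qquad\omega_i=\frac{\min(m_i,\delta)}2,\qquad M'=\operatorname{diag}\big(2\omega_i(1+t_i)\big).$$

Then $M'=M-\frac12\operatorname{diag}(t_i)$ and $|S|+\operatorname{tr}\Omega\le CJ(M)$.

Let $U=(X_i+\xi_i/\sqrt{t_i})_{i\in S}$, with independent standard normal $\xi_i$, and let $p$ be its density. A subscript $u$ indicates the conditional law of $X$ given $U=u$. After coordinate $i$ is multiplied by $\sqrt{1+t_i}$, that law satisfies A2. Lemmas 4 and 5 therefore give

$$|\langle f,g\rangle_u|\le2\|g\|_u\sqrt{\mathcal E_u/\Lambda}+e^{\Lambda+11\operatorname{tr}\Omega}\sqrt{\|g\|_u\,\Delta(u)},$$

where

$$\Delta(u)=[g]_{M',u},\qquad \mathcal E_u=\sum_i\frac{\log(1+1/\omega_i)}{1+t_i}\|\partial_if\|_u^2 .$$

The $i$-th coefficient in $\mathcal E_u$ is at most $3\log(1+1/m_i)$. For $i\notin S$ this is immediate. For $i\in S$ it follows from $\log(1+1/m)\ge1/(m+\frac12)$. Hence $\mathbb E\mathcal E_U\le3\eta J(M)$. Taking $\Lambda=1+J(M)$ and averaging over $U$ gives

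$$|\langle f,g\rangle|\le4\sqrt\eta\,\|g\|+e^{1+CJ(M)}\sqrt{\|g\|\,\mathbb E\Delta(U)}.\tag{4}$$

*Recombining.* The convolution of two Gaussians of precision $t_i$ has precision $t_i/2$. Expanding $\Delta^2$ therefore yields the identity

$$\int p(u)^2\Delta(u)^2\,du=[g]_M^2\prod_{i\in S}\sqrt{t_i/4\pi}.\tag{5}$$

Let $q(u)=\exp\big(\sum_{i\in S}u_i^2/(4+4/t_i)\big)$. By (F3), $\mathbb Eq(U)\le2^{|S|/2}$. Also, $\int q^{-1}du=\prod_{i\in S}\sqrt{4\pi(1+1/t_i)}$. Using Cauchy–Schwarz, first with $\Delta(u)\le\|g\|_u$ and then with (5), we get

$$\mathbb E\big(\Delta q^{1/2}\big)\le2^{|S|/4}\|g\|,\qquad\mathbb E\big(\Delta q^{-1/2}\big)\le[g]_M\prod_{i\in S}(1+t_i)^{1/4}.$$

Since $1+t_i\le2(1+m_i)$, another application of Cauchy–Schwarz gives

$$(\mathbb E\Delta)^2\le2^{|S|/2}\|g\|\det(I+M)^{1/4}[g]_M.$$

Substituting in (4) proves (3).

*Conclusion.* Take $g=\lambda(T+\lambda)^{-1}f$ and write $\mathcal A=\mathcal A_M(\lambda)\le1$. Then $\mathcal A=\langle f,g\rangle=\|g\|^2+[g]_M^2/\lambda$, so $\|g\|^2\le\mathcal A$ and $[g]_M^2\le\lambda$. Insert these bounds in (3) and use $4\sqrt{\eta\mathcal A}\le\mathcal A/2+8\eta$. □

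### 4.2 LOWER BOUND ON $R_n^\gamma(G)$

A Gaussian process with covariance $\epsilon k_{G/\epsilon}$ has expected EGOP exactly $G$. We use it as a prior, after removing the few components that could be learned.

**Lemma 7.** *Let $M\succeq0$ have rank $r\ge1$, and let $v,\theta\in(0,\frac14]$. Put*

$$\ell=1+\log(1+2r),\qquad\delta=\exp\Big(-H(M)+\ell+\sqrt{\ell J(M)/\theta}\Big).$$

*If $n\ge1$ and $n\delta\le v\theta^3/r^3$, then $R_n^\gamma\big((1+\theta)vM\big)\ge v(1-35\theta-3v)$, even for binary labels.*

*Proof.* Diagonalize $M$ and keep only the coordinates with $m_i\ge1/r$. By Lemma 1, this lowers $H$ by at most $r\psi(1/r)\le\ell$. The retained coordinates have $N_i\ge1/(2r)$, so $1+\beta_i\le\ell$.

When $\alpha$ is drawn from (2), the variance of $-\log p_\alpha$ is

$$\sum_im_i\beta_i^2\le\sum_ij(N_i)(1+\beta_i)\le\ell J(M).$$

By Chebyshev's inequality, there is a finite set $\mathcal S$ of indices with $p_\alpha\le\delta$ on $\mathcal S$ and $\sum_{\mathcal S}p_\alpha\ge1-2\theta$. Define

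$$F=\sum_{\alpha\in\mathcal S}\sqrt{vp_\alpha}\,\xi_\alpha\phi_\alpha,\qquad Y=\operatorname{sign}\big(F(X)+\sqrt{2/\pi}\,\zeta\big),$$

where the $\xi_\alpha$ and the noise $\zeta$ are independent standard normals. Given $F$, the regression function is $f=\sigma(F)$, with $\sigma(u)=\int_0^ue^{-\pi t^2/4}dt$. Thus $G_f\preceq G_F$ and $|f-F|\le\pi|F|^3/12$. Each $F(x)$ is normal with variance at most $v$, so $\mathbb E\|f-F\|^2\le2v^3$.

*The EGOP constraint.* The functions $\sqrt{p_\alpha}\phi_\alpha$ are orthonormal in $\mathcal H_M$. Let $L_i=-\partial_{ii}+x_i\partial_i$. Bessel's inequality, applied to derivatives of $k_M$, gives

$$\mathbb EG_F\preceq vM,\qquad\sum_{\alpha\in\mathcal S}p_\alpha\|L_i\phi_\alpha\|^2\le3m_i^2+m_i\le4rm_i^2 .$$

Write $(G_F)_{ik}=v\,\xi^\top B_i^*B_k\xi$, where $B_i:\mathbb R^{\mathcal S}\to L^2(\mu)$ sends $e_\alpha$ to $\sqrt{p_\alpha}\,\partial_i\phi_\alpha$. The entries of $B_i^*B_i$ are $\sqrt{p_\alpha p_{\alpha'}}\langle\phi_\alpha,L_i\phi_{\alpha'}\rangle$, so $\|B_i^*B_i\|_{\rm HS}^2\le4r\delta m_i^2$. Therefore

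$$\operatorname{Var}(G_F)_{ik}\le2v^2\|B_i^*B_k\|_{\rm HS}^2\le2v^2\|B_i^*B_i\|_{\rm HS}\|B_k^*B_k\|_{\rm HS}\le8r\delta v^2m_im_k .$$

Apply Markov's inequality to the squared Hilbert–Schmidt norm of $(vM)^{-1/2}(G_F-\mathbb EG_F)(vM)^{-1/2}$. It shows that $G_F\preceq(1+\theta)vM$, except with probability at most $8r^3\delta/\theta^2\le8v\theta$.

*The Bayes risk.* Reveal the labels before the sign is taken. The posterior is then Gaussian. Since the trace of the inverse is convex and the $\phi_\alpha$ are orthonormal, Jensen's inequality over the design gives, for every $\hat f$,

$$\mathbb E\|\hat f-F\|^2\ge\sum_{\alpha\in\mathcal S}\Big(\frac1{vp_\alpha}+\frac{\pi n}2\Big)^{-1}\ge\frac{v(1-2\theta)}{1+2nv\delta}\ge v(1-3\theta).$$

By the triangle inequality, $\mathbb E\|\hat f-f\|^2\ge v(1-3\theta-3v)$. We may assume $|\hat f|\le1$, so the draws violating the constraint contribute at most $32v\theta$. □

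### 4.3 THE EXACT CONSTANT

*Proof of Theorem 2.* Put $M=G/\epsilon$ and fix $\theta\in(0,\frac14]$. We will let $\theta\to0$ after $n\to\infty$.

For the lower bound, apply Lemma 7 to $e^\theta M$ with $v=\epsilon e^{-\theta}/(1+\theta)$. We have $H(e^\theta M)\ge\log n+\theta J(M)/4$ and $J(e^\theta M)\le2J(M)$. Since $\log(r/\epsilon)=o(J(M))$, the hypothesis of the lemma eventually holds. Hence $R_n^\gamma(G)\ge(1-C\theta-o(1))\epsilon$.

For the upper bound, restrict to the range of $M$, on which alone $f$ depends, and diagonalize. Define

$$w_i=\psi'(m_i)=\beta_i/\kappa_i,\qquad a_i=w_im_i\le1,\qquad D=\sum_ia_i,\qquad\Lambda=\log(1/\epsilon).$$

By Lemma 1, $D/\Lambda^3\to\infty$. In one dimension, differentiation gives $(L+mx^2-N)\phi_k=\kappa k\phi_k$. Together with (2), this yields

$$A\triangleq-\log T-H(M)+D=\mathcal L+\mathcal U,\qquad\mathcal L=\sum_iw_iL_i,\quad\mathcal U(x)=\sum_ia_i(x_i^2-1).\tag{6}$$

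The eigenvalues of $A$ are $\sum_i(\beta_i\alpha_i-w_iN_i^2)$. The EGOP constraint gives $\langle f,\mathcal Lf\rangle\le\epsilon D$.

Let $\Pi$ be the spectral projector of $A$ on $((1-\theta)D,\infty)$. On the complementary subspace, $T\succeq e^{\theta D}/n$. Thus, for the $\lambda$ of Lemma 2,

$$\mathcal A_M(\lambda)\le\|\Pi f\|^2+\epsilon^{-2}e^{-\theta D}=\|\Pi f\|^2+o(\epsilon).$$

Split $f=f_0+f_1$, where $f_0=e^{-t\mathcal L}f$ and $t=8\Lambda/D\to0$.

*The smooth part.* Consider one coordinate, take $\rho=e^{-t\beta}$ in (1), and note that $P_+>0$. Let $\varphi_s$ be the $\mathcal N(0,s)$ density, and put $\bar s=\frac12(1/P_++1/P_-)$. A Gaussian integral gives

$$\int\frac{\varphi_{1/P_-}(z-x)\,\varphi_{1/P_-}(z-x')}{\varphi_{\bar s}(z)}\,dz=\frac1{\sqrt{1-u}}\sum_k\rho^k\phi_k(x)\phi_k(x'),\qquad u=\frac{N^2(e^{2t\beta}-1)}\kappa.\tag{7}$$

For $t\le\frac16$, the inequality $N\beta e^{\beta/2}\le1$ gives $u\le2twN^2+2t^2a\le3ta\le\frac12$. Consequently,

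$$(1-u)^{-1/2}\le\exp(twN^2+6t^2a).$$

Also, $1/P_-\le(e^{t\beta}-1)/\kappa\le e^{2tw}-1$. The second inequality is immediate for $\kappa\le2$, and follows from $\beta\le\log3$ otherwise.

The Ornstein–Uhlenbeck formula expresses $f_0$ as the convolution of a function bounded by 1 with a Gaussian of variances $e^{2tw_i}-1$. It is therefore also such a convolution with the smaller variances $1/P_{-,i}$. Cauchy–Schwarz and the product of the identities (7) now give, for every $g$,

$$\langle f_0,g\rangle^2\le e^{6t^2D}\langle g,e^{-tA}g\rangle.$$

Taking $g$ in the range of $\Pi$, we obtain $\|\Pi f_0\|^2\le e^{-tD/4}=\epsilon^2$ for large $n$.

*The remainder.* By the maximum principle and spectral calculus,

$$|f_1|\le2,\qquad\|f_1\|^2\le t\epsilon D=8\Lambda\epsilon,\qquad\langle f_1,\mathcal Lf_1\rangle\le\epsilon D.$$

Fix an integer $k\ge1$ and put $s=k/D$. Let $(X_u)$ be the stationary diffusion with generator $-\mathcal L$, and let $W=\int_0^s\mathcal U(X_u)du$. By the Feynman–Kac formula,

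$$\langle f_1,(e^{-sA}-e^{-s\mathcal L})f_1\rangle=\mathbb E\,f_1(X_0)f_1(X_s)(e^{-W}-1).\tag{8}$$

Jensen's inequality and the chi-squared moment bound give $\mathbb Ee^{zW}\le e^{2z^2k^2/D}$ for $|z|\le D/(4k)$. With $y=(\Lambda D)^{-1/4}$, it follows that

$$\mathbb P(|W|>y)\le2\exp\big(-\sqrt{D/\Lambda}\,/(8k^2)\big)=o(\epsilon^2).$$

Splitting on this event bounds (8) in absolute value by $2y\|f_1\|^2+o(\epsilon)=o(\epsilon)$. Hence, for every fixed polynomial $\chi$,

$$\langle f_1,\chi(e^{-A/D})f_1\rangle=\langle f_1,\chi(e^{-\mathcal L/D})f_1\rangle+o(\epsilon).\tag{9}$$

Choose a continuous $S_0$ on $[0,1]$ with $0\le(1-z)S_0(z)\le1+\theta$. Require equality on the right for $z\le e^{-(1-\theta)}$, and $S_0=0$ for $z\ge e^{-(1-2\theta)}$. Let $S$ be a polynomial within $\theta$ of $S_0$ on $[0,1]$, and set $\chi(z)=(1-z)^2S(z)^2$.

Then $\chi\ge0$ everywhere, $\chi\ge1$ on $[0,e^{-(1-\theta)}]$, and $\chi(z)\le(1+C\theta)\log(1/z)$ on $(0,1]$. By (9),

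$$\|\Pi f_1\|^2\le(1+C\theta)\frac{\langle f_1,\mathcal Lf_1\rangle}D+o(\epsilon)\le(1+C\theta+o(1))\epsilon.$$

All estimates are uniform in $f$. Combine the two parts and apply Lemma 2. □

## 5 ESTIMATED METRICS AND OTHER USES OF THE EGOP

### 5.1 A ROUGH ESTIMATE IS ENOUGH

The thesis of [17] is that prediction does not require an optimal estimate of the EGOP. The next result gives a sufficient accuracy.

**Theorem 3.** *Assume A1 and A2, and let $\epsilon\le1/8$.*

*(a) Let $\hat G$ be independent of the sample, with $\frac12G_f-\frac\epsilon dI\preceq\hat G\preceq2G_f+\frac\epsilon dI$. If $n\ge d\,\epsilon^{-10}e^{H(G_f/\epsilon)}$, then $f_{n,M,4\epsilon}$ with $M=c_0(\hat G+\frac\epsilon dI)/(2\epsilon)$ has risk at most $C\epsilon$.*

*(b) There is a single estimator, using only the sample, whose risk is at most $C\epsilon$ whenever $n\ge(d/\epsilon)^Ce^{H(G_f/\epsilon)}$.*

*Proof.* (a) The matrix $G'=2(\hat G+\frac\epsilon dI)$ satisfies $G_f\preceq G'\preceq4(G_f+\frac\epsilon dI)$. Since $\psi$ is increasing and subadditive,

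$$H(G'/4\epsilon)\le H(G_f/\epsilon)+d\psi(1/d)\le H(G_f/\epsilon)+\log(6d).$$

Apply Theorem 1(a) to $G'$ and $4\epsilon$.

(b) On half of the sample, compute the regressors in (a) for all $\epsilon'\in\{2^{-3},\dots,2^{-n}\}$ and all $\hat G\succeq0$ with entries in $n^{-1}\mathbb Z\cap[-2n^2,2n^2]$. Clip them to $[-1,1]$, and select one by least squares on the other half. By [6, Theorem 7.1], the resulting risk is at most twice that of the best candidate, plus $C(1+\log\#\text{candidates})/n$. The latter term is at most $Cd^2(\log n)/n\le C\epsilon$.

By Lemma 1, the hypothesis forces $G_f\preceq n^2I$. Rounding $G_f+\frac\epsilon{2d}I$ to the grid changes it by at most $d/n\le\epsilon/(2d)$ in spectral norm. The rounded matrix, with $\epsilon'\in[\epsilon,2\epsilon)$, is a candidate to which (a) applies. □

### 5.2 LOCAL AVERAGING AND PROJECTION

Consider rules $\hat f(x)=\sum_jw_j(x)Y_j$ whose weights may depend on $G$ and the inputs, but not on the labels. Two families are of interest.

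- A *local average* has $w_j\ge0$ and $\sum_jw_j\le1$. This includes $k$-NN and fixed-radius averaging in any fixed metric.
- A *projected isotropic rule* sees $x$ and the inputs only through their projections on a leading eigenspace of $G$, of any dimension. Its weights are invariant under orthogonal maps of that space. This includes ridge regression with any radial kernel after projection, or in the Euclidean metric.

**Proposition 1.** *Let $\operatorname{tr}G\le1$, $n\ge2$, $k=\lceil C\log n\rceil$ and $\tau=\sum_{i>k}\lambda_i$. The worst-case risk over $\mathcal P^\gamma(G)$ is at least $c\tau$ for every local average. It is at least $c\min(\tau,\lambda_1/\log n)$ for every projected isotropic rule.*

Taking $\lambda_i\propto i^{-a}$ and $d\ge2k$ gives the last two rows of the table in Section 1. Both exceed the minimax risk by an unbounded factor.

## A Omitted proofs

*Proof of Lemma 1.* We have $\psi(m)=\log(1+N)+j(N)$, and $\psi'(m)=\beta/\kappa$ is positive and decreasing. The bounds on $\psi$ follow from $N\le m$ and $(1+N)^2\ge1+m$.

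Next, $m\psi'(m)=j(N)(N+1)/(2N+1)$ lies between $j(N)/2$ and $j(N)$. Since $\min(1,m/2)\le N\le m$, we also have $j(m)/2\le j(N)\le j(m)$. For the last claim, integrate $\frac{d}{dt}\psi(e^tm)\ge j(m)/4$ over $0\le t\le\log A$. □

*Proof of Lemma 2.* Fit the regressor on $n+1$ observations. Let $K$ be the kernel matrix, $r_j$ the residuals, and $S=K(K+\epsilon^{-2}I)^{-1}$. Since $K_{jj}=1$, Jensen's inequality gives $S_{jj}\le1/(1+\epsilon^{-2})$.

The $j$-th leave-one-out residual equals $r_j/(1-S_{jj})$, so its modulus is at most $(1+\epsilon^2)|r_j|$. By exchangeability and optimality of the fit,

$$\mathbb E(Y-f_{n,M,\epsilon}(X))^2\le(1+\epsilon^2)^2\inf_h\left\{\mathbb E(Y-h(X))^2+\lambda\|h\|_M^2\right\}.$$

The infimum is at most 1, and $(1+\epsilon^2)^2\le1+3\epsilon^2$. Subtract $\mathbb E(Y-f(X))^2$ from both sides. □

*Proof of Lemma 3.* We follow the computation in [8], keeping the curvature term. Assume $g\ne0$, so that $Q>0$. For $s>0$, let $p=e^{-V}$ now denote the density of $Z_s$. Put $u(s,y)=\mathbb E[g(X)\mid Z_s=y]$ and $a_i=b_ie^{b_is}$. Subscripts on $u$ and $V$ denote derivatives in $y$.

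Since $\mu$ has compact support, the derivatives of $u$ and $V$ grow at most polynomially, while $p$ has Gaussian tails, locally uniformly in $s$. This justifies the differentiations and integrations by parts below.

Both $p$ and $up$ solve the heat equation $\partial_s=\frac12\sum_ia_i\partial_{ii}$. Define

$$\mathcal K=\sum_ia_i(\partial_{ii}-V_i\partial_i),\qquad\mathcal D=\partial_s+\tfrac12\sum_ia_i\partial_{ii}-\mathcal K .$$

Then $\mathcal Du=0$, and so $\mathcal Du_i=-\sum_ka_kV_{ik}u_k$. Also, $\frac d{ds}\int Fp=\int(\mathcal DF)p$. Taking $F=u^2$ and then $F=\sum_ia_iu_i^2$ gives

$$Q'=-\int\sum_ia_iu_i^2\,p=\int u\,(\mathcal Ku)\,p,$$

$$Q''=\int\Big[\sum_{i,k}a_ia_k\big(u_{ik}^2+2V_{ik}u_iu_k\big)-\sum_ia_i'u_i^2\Big]p .$$

By (F2), $\nabla^2V\succeq\operatorname{diag}(e^{-b_is})$. Since $a_i^2e^{-b_is}=a_i'$, one copy of the curvature term dominates the last sum. Bochner's identity and Cauchy–Schwarz then give

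$$Q''\ge\int\sum_{i,k}a_ia_k\big(u_{ik}^2+V_{ik}u_iu_k\big)p=\int(\mathcal Ku)^2p\ge\frac{(Q')^2}Q.$$

Thus $\log Q$ is convex on $(0,1]$. The claim follows because $Q\le\|g\|^2$ throughout. □

*Proof of Proposition 1.* Take $G$ diagonal and assume $\tau>0$. All labels below are noiseless.

*Local averages.* Let $\lambda_i'=\min(\lambda_i,\lambda_k)$ and $\bar\tau=\sum_i\lambda_i'\in[\tau,1]$. Then $\sum_i\lambda_i'^2\le\lambda_k\bar\tau\le\bar\tau^2/k$. For uniform random signs $s$ and a small constant $c_1$, define

$$z(x)=\big(\sqrt{\lambda_i'}\,(\cos x_i-e^{-1/2})\big)_i,\qquad F_s=c_1s^\top z,\qquad f_s=\sin F_s .$$

The matrix $G_{F_s}$ is diagonal, and $G_{f_s}\preceq G_{F_s}\preceq G$. At every $x$, Khintchine's inequality gives $\mathbb E_s(f_s-F_s)^2\le Cc_1^6\bar\tau$.

We have $\mathbb E|z(X)|^2=v_0\bar\tau$, where $v_0=(1-e^{-1})^2/2$. Given $X$, each $z(X)^\top z(X_j)$ is centered and subgaussian with variance proxy $4\bar\tau^2/k$. Hence $\bar z=\sum_jw_j(X)z(X_j)$ satisfies

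$$\mathbb E\,z(X)^\top\bar z\le\bar\tau\sqrt{8\log(n+1)/k}\le v_0\bar\tau/2$$

when the constant in $k$ is large. By Cauchy–Schwarz, $\mathbb E|z(X)-\bar z|^2\ge v_0\bar\tau/4$. The weights do not depend on $s$, so the square root of the risk averaged over $s$ is at least $(c_1\sqrt{v_0}/2-Cc_1^3)\sqrt{\bar\tau}$. Take $c_1$ small.

*Projected isotropic rules.* Suppose first that at most $k$ directions are kept. Use the same functions with $\lambda_i'=\lambda_i\mathbf 1_{i>k}$. They are independent of the projected query, so the average risk is at least $\mathbb E_s\operatorname{Var}f_s(X)\ge c\tau$.

Otherwise we use a dimension argument, as in [10]. The retained space contains $4n$ unit vectors $e$ whose pairwise inner products have modulus at most $\frac12$. Put

$$\omega^2=2\log(4n),\qquad f_e(x)=\frac{\sqrt{\lambda_1}}\omega\sin(\omega e^\top x).$$

By invariance, the risk is the same for every unit vector $e$ in the retained space. This includes the top eigenvector, for which $G_{f_e}\preceq G$.

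The normalized inner products of our $4n$ functions equal $\sinh(\omega^2e^\top e')/\sinh(\omega^2)$, which has modulus at most $1/(4n)$ for $e\ne e'$. Their normalized Gram matrix therefore has norm at most 2. The output of the rule lies in a space of dimension at most $n$ determined by the inputs. On average over $e$, such a space captures at most half of $\|f_e\|^2$. The risk is thus at least $\|f_e\|^2/2\ge c\lambda_1/\log n$. □
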